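# Averaged Proximal Centers and Sharp Deterministic Oracle Rates on Semidefinite and Second Order Cone Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated interior gradient method of Auslender and Teboulle minimizes a convex function with $L$-Lipschitz gradient at the rate $O(k^{-2})$, with a factor given by a Bregman distance to one reference point. For compact feasible sets, we replace that point by an average over a convex set of reference points. The resulting estimate contains their worst-case rate up to an absolute constant and can be of smaller order. On the $n\times n$ positive semidefinite matrices of unit trace, $k$ oracle calls give error $O(Lk^{-2}\log(e+n^2/k))$ when smoothness is measured in the trace norm. In the Schatten $q$-norm, for fixed $q>1$, they give $O(Lk^{-2}\min\{1,n/k\}^{\min\{1,2-2/q\}})$. Both rates, the first combined with the conditional gradient bound $O(L/k)$, are optimal among deterministic methods for $k$ up to a fixed fraction of $n^2$. The trace norm result extends to products of semidefinite and second order cones. Only oracle calls are counted, and the iterations are much more expensive than those of the original method.

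**Key words.** conic optimization, interior gradient algorithms, proximal distances, level methods, oracle complexity

**AMS subject classifications.** 90C25, 90C22, 90C60

## 1. Introduction

We study the smooth convex problem

$$\text{(M)}\qquad f_*=\min\{f(x)\mid x\in Q\},\qquad Q=\overline C\cap\mathcal V,$$

where $C$ is an open convex subset of a Euclidean space $E$ and $\mathcal V$ is an affine subspace that meets $C$. The function $f$ is convex, lower semicontinuous, and differentiable on $\operatorname{ri}Q=C\cap\mathcal V$. For a given norm with dual $\|\cdot\|_*$, it satisfies

$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|\qquad\forall x,y\in\operatorname{ri}Q.\tag{1.1}$$

Let $H$ be the Bregman distance of a $\sigma$-strongly convex kernel that is finite and continuous on $\overline C$. Auslender and Teboulle [1, Theorem 5.2] proved that their improved interior gradient algorithm (IGA), with parameter $c>0$, satisfies

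$$f(x^k)-f_*\le\frac{4L}{\sigma k^2}\Big(H(x^*,x^0)+\frac{f(x^0)-f_*}{c}\Big)\tag{1.2}$$

for every minimizer $x^*$. We lower the order of this estimate for the standard cones and show that the new order is the best possible on their bases.

### 1.1. Motivation and related works

The model case is the set $\Sigma_n$ of positive semidefinite matrices of order $n$ and trace one. On this set, (1.2) and the related method of Nesterov [16] give $O(Lk^{-2}\log n)$ in the trace norm, and $O(Lk^{-2})$ in the Schatten $q$-norm for fixed $q>1$. Guzmán and Nemirovski [6] proved a lower bound of order $L/(k^2\log(k+1))$ on the $\ell_1$ ball and carried it over to matrices. It applies for $k$ up to a multiple of $n$, whereas $\Sigma_n$ has dimension of order $n^2$.

Several recent papers improve on $O(k^{-2})$ when the feasible set is small compared with the unit ball of the norm. Ouyang [17] obtained $O(k^{-3})$ for quadratics on the $\ell_1$ ball with Euclidean smoothness. Nearly optimal rates on $\ell_p$ balls with $\ell_q$ regularity appear in [4, 12] for Lipschitz objectives and in [11] for smooth ones.

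The work closest to ours is that of Loginov et al. [9]. They place Steiner points in Lan's accelerated level method [8], reject the steps in which the center moves too far, and obtain $O(Lk^{-3}\log(2k)\log(2n))$ on the $\ell_1$ ball. Our outer scheme is a variant of theirs. These results for general convex objectives hold up to logarithmic factors, and we do not claim that the exponents in (1.4) below are beyond the reach of their methods. Our aim is the exact order, which in the trace norm is a question about the logarithm itself.

### 1.2. Main contributions and summary of results

Section 2 introduces a new center for a convex set: a weighted average of the proximal projections of many reference points. When the proximal distance is jointly convex, this center satisfies an inequality of Grünbaum type. The consequence is Theorem 2.1, an efficiency estimate for any compact convex set and any norm.

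Section 3 gives examples. One reference point recovers the worst-case order of (1.2). Larger reference sets give, on every compact convex $Q\subset\Sigma_n$ and for all $k\ge1$,

$$f(x^k)-f_*=O\Big(\frac{L}{k^2}\log\Big(e+\frac{\dim Q}{k}\Big)\Big)\tag{1.3}$$

in the trace norm, and

$$f(x^k)-f_*=O\Big(\frac{L}{k^2}\min\Big\{1,\frac nk\Big\}^{\gamma}\Big),\qquad\gamma=\min\{1,2-2/q\},\tag{1.4}$$

in the Schatten $q$-norm, for fixed $q\in(1,\infty]$. When $k$ is of order $n^2$, the gains over (1.2) on $\Sigma_n$ are the factors $\log n$ and $n^\gamma$, whichever kernel is used in (1.2).

Section 4 proves lower bounds for deterministic methods. Section 5 combines the two sides. For $k$ up to a fixed fraction of the dimension, it determines the minimax error on $\Sigma_n$ in every Schatten norm, and in the trace norm on the base of every product of semidefinite and second order cones.

The improvement has a price. The method needs a compact feasible set, or a known bound on $H(x^*,x^0)$. It uses function values as well as gradients, and its absolute constant is large. Each step requires an integral of proximal projections, whose arithmetic cost we do not analyze.

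### 1.3. Notation

The Euclidean norm is $|\cdot|$. The space $S^n$ of real symmetric matrices carries the trace inner product and the Schatten norms $\|\cdot\|_q$, and $1/q+1/q'=1$. We write $\ell_v(u)=f(v)+\langle\nabla f(v),u-v\rangle$. The symbols $\lesssim$ and $\asymp$ hide only absolute constants. A function $h$ is $\beta$-strongly convex if

$$h(ax+(1-a)x')\le ah(x)+(1-a)h(x')-\tfrac\beta2a(1-a)\|x-x'\|^2\qquad\forall a\in[0,1].$$

An oracle call at $v$ returns $f(v)$ and $\nabla f(v)$. Consider deterministic methods that make $k$ calls anywhere in $E$ and return a point of $Q$. The minimax error $\mathcal R_k(Q)$ is the infimum, over these methods, of the worst error over convex functions satisfying (1.1) on all of $E$. Our upper bounds use (1.1), and call the oracle, only on $\operatorname{ri}Q$.

We use Prékopa's theorem [19]: if $F(b,y)$ is log-concave, then so is $b\mapsto\int F(b,y)\,dy$.

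## 2. A general framework for averaged proximal methods

From now on $Q$ is compact and convex, with diameter $D>0$ in the norm $\|\cdot\|$.

**Definition 2.1.** *Let $Y$ be a nonempty, relatively open, convex subset of a finite-dimensional space. Let $dy$ be Lebesgue measure on its affine hull, or the unit mass if $Y$ is a point. A pair $(d,Y)$ with $d:Q\times Y\to\mathbb R$ is a proximal family of modulus $\beta>0$ if*

(F1) *$d$ is continuous and jointly convex;*

(F2) *$d(\cdot,y)$ is $\beta$-strongly convex on $Q$ for every $y\in Y$;*

(F3) *$\int_Y\exp(-\min_{x\in Q}d(x,y))\,dy<\infty$.*

For a nonempty closed convex set $V\subset Q$, let $d_V(y)$ be the minimum of $d(\cdot,y)$ on $V$ and $p_V(y)$ its unique minimizer. Both are continuous in $y$, and (F2) gives

$$d(x,y)\ge d_V(y)+\tfrac\beta2\|x-p_V(y)\|^2\qquad\forall x\in V.\tag{2.1}$$

The *weight* and the *center* of $V$ are

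$$W(V)=\int_Ye^{-d_V(y)}\,dy,\qquad z(V)=\frac1{W(V)}\int_Yp_V(y)\,e^{-d_V(y)}\,dy.$$

We set $W(\emptyset)=0$. The weight is monotone under inclusion, and $z(V)\in V$. The *size* of the family is

$$\Lambda=\sup_{x\in Q}\log\frac{W(Q)}{W(\{x\})}.$$

Integrals of the form $W$ are known in universal coding as Shtarkov integrals. For quadratic $d$ they give the Wills functional; see [14].

The first lemma is an analogue of Grünbaum's centroid inequality [5].

**Lemma 2.1.** *Let $z=z(V)$ and $g\in E$. Then $V^+=\{x\in V\mid\langle g,x-z\rangle\ge0\}$ satisfies $W(V^+)\ge e^{-1}W(V)$.*

*Proof.* Put $V_b=\{x\in V\mid\langle g,x\rangle\ge b\}$ and $\Phi(b)=W(V_b)/W(V)$. The function $(b,y)\mapsto d_{V_b}(y)$, taken to be $+\infty$ when $V_b$ is empty, is a partial minimum of a jointly convex function. It is therefore convex, and $\Phi$ is log-concave by Prékopa's theorem.

Give $Y$ the probability density $e^{-d_V}/W(V)$. Set $U(y)=\langle g,p_V(y)\rangle$ and $G(b)=\mathbb P(U\ge b)$. If $U(y)\ge b$, then $d_{V_b}(y)=d_V(y)$. Hence $\Phi\ge G$.

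Every real random variable satisfies $\mathbb P(G(U)\le s)\le s$ for $s\in[0,1]$. Thus $\mathbb E\log G(U)\ge\int_0^1\log s\,ds=-1$. The concave function $\log\Phi$ is finite on an interval containing the range of $U$, so Jensen's inequality gives

$$\log\Phi(\mathbb EU)\ge\mathbb E\log\Phi(U)\ge\mathbb E\log G(U)\ge-1.$$

Since $\mathbb EU=\langle g,z\rangle$, this is the claim. □

**Lemma 2.2.** *Let $\rho=\sqrt{8/\beta}$. If a closed convex set $V^-\subset V$ has no point within distance $\rho$ of $z(V)$, then $W(V^-)\le e^{-1/4}W(V)$.*

*Proof.* We may assume $V^-\ne\emptyset$. By separation, there is $g$ with $\|g\|_*=1$ and $\langle g,x-z(V)\rangle\le-\rho$ on $V^-$. Let $V^+$ be as in Lemma 2.1. The sets $V^+$ and $V^-$ are at distance at least $\rho$.

Fix $y$ and put $a_\pm=d_{V^\pm}(y)-d_V(y)\ge0$. By (2.1) and the triangle inequality,

$$a_++a_-\ge\tfrac\beta4\|p_{V^+}(y)-p_{V^-}(y)\|^2\ge2.$$

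As $(1-e^{-a_+})(1-e^{-a_-})\ge0$, we get $e^{-a_+}+e^{-a_-}\le1+e^{-2}$. Multiplying by $e^{-d_V(y)}$ and integrating yields

$$W(V^+)+W(V^-)\le(1+e^{-2})W(V).$$

Now apply Lemma 2.1 and $1+e^{-2}-e^{-1}<0.77<e^{-1/4}$. □

The next bound serves to initialize the method.

**Lemma 2.3.** *Every proximal family satisfies $\beta D^2\le2\pi e^{2\Lambda}$.*

*Proof.* Let $u(s)$, $0\le s\le D$, run at unit speed along a diameter of $Q$. For fixed $y$, let $s_0$ minimize $d(u(s),y)$. Then $d(u(s),y)\ge d_Q(y)+\beta(s-s_0)^2/2$. Integration in $s$ and $y$ gives

$$De^{-\Lambda}W(Q)\le\int_0^DW(\{u(s)\})\,ds\le\sqrt{2\pi/\beta}\;W(Q).\qquad\square$$

**Definition 2.2.** *A function $\beta:[1,\infty)\to(0,\infty)$ is an admissible profile for $Q$ if $\beta(t)$ is nondecreasing, $\beta(t)/t^2$ is nonincreasing, and for every $t\ge1$ there is a proximal family of modulus $\beta(t)$ and size at most $t$.*

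The algorithm takes $L$, a profile, and the corresponding families as input.

**Averaged interior gradient algorithm (AIGA).**

**Initialization.** Call the oracle at any $x^0\in\operatorname{ri}Q$. Choose $\bar x_0\in\operatorname{ri}Q$ with $\ell_{x^0}(\bar x_0)\le\min_Q\ell_{x^0}+LD^2/2$, and evaluate $f(\bar x_0)$.

**Stage $i\ge0$.** Use the family associated with $t_i=(8/7)^i$, and set

$$\Delta_i=\frac{48L}{t_i\beta(t_i)},\qquad\lambda=f(\bar x_i)-\frac23\Delta_i,\qquad\alpha=\frac1{t_i+1},\qquad\rho=\sqrt{\frac8{\beta(t_i)}}.$$

Start from $x=\bar x_i$ and $V=Q$. Repeat the following steps $\lceil6t_i\rceil$ times, stopping earlier if $V$ becomes empty.

1. Compute $z=z(V)$ and call the oracle at $v=(1-\alpha)x+\alpha z$.
2. Replace $V$ by $\{u\in V\mid\ell_v(u)\le\lambda\}$.
3. If the new $V$ contains a point $u$ with $\|u-z\|\le\rho$, replace $x$ by $(1-\alpha)x+\alpha u$ (a *serious step*). Otherwise keep $x$ (a *null step*).

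Finally evaluate $f(x)$, and let $\bar x_{i+1}$ be whichever of $\bar x_i$ and $x$ has the smaller value.

We denote by $x^k$ the latest point $\bar x_i$ available after $k$ oracle calls. Since $\alpha<1$, all the points $x$, $v$, and $\bar x_i$ lie in $\operatorname{ri}Q$.

**Theorem 2.1.** *Let $Q$ be compact, let $f$ be as in* (M) *and satisfy* (1.1), *and let $\beta$ be an admissible profile. Then AIGA satisfies*

$$f(x^k)-f_*\le\frac{2^{24}L}{k\,\beta(k)}\qquad\forall k\ge1.\tag{2.2}$$

*Proof.* We first show by induction that $f(\bar x_i)-f_*\le\Delta_i$. The descent lemma and Lemma 2.3 give

$$f(\bar x_0)-f_*\le LD^2\le2\pi e^2L/\beta(1)\le\Delta_0.$$

Assume the bound for $i$. Because $\beta(t)/t^2$ is nonincreasing, $\Delta_{i+1}\ge(7/8)^3\Delta_i>\frac23\Delta_i$. It thus suffices to prove $f(\bar x_{i+1})-f_*\le\frac23\Delta_i$. If $\lambda<f_*$, the point $\bar x_i$ already satisfies this inequality.

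Suppose that $\lambda\ge f_*$. A minimizer $x^*$ then belongs to $V$ throughout the stage. If there are $J$ null steps, Lemma 2.2 and monotonicity of $W$ give

$$e^{-t_i}W(Q)\le W(\{x^*\})\le e^{-J/4}W(Q).$$

Hence $J\le4t_i$, and there are at least $2t_i$ serious steps.

In a serious step from $x$ to $x^+$ we have $x^+-v=\alpha(u-z)$. The descent lemma, with $\ell_v(x)\le f(x)$ and $\ell_v(u)\le\lambda$, gives

$$f(x^+)-\lambda\le\ell_v(x^+)-\lambda+\frac L2\alpha^2\rho^2\le(1-\alpha)(f(x)-\lambda)+\frac{4L\alpha^2}{\beta(t_i)}.$$

Since $(1-\alpha)^{2t_i}\le1/4$, the last $x$ of the stage satisfies

$$f(x)-\lambda\le\frac14\cdot\frac23\Delta_i+\frac{4L\alpha}{\beta(t_i)}\le\frac{\Delta_i}4.$$

The induction hypothesis gives $\lambda-f_*\le\Delta_i/3$. Adding the two inequalities completes the induction.

Stage $i$ makes at most $\lceil6t_i\rceil+1\le8t_i$ calls. Therefore $\bar x_i$ is available after at most $2+56(t_i-1)\le56t_i$ calls, and $\bar x_0$ after one call.

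Given $k$, put $t=\max\{1,k/64\}$ and take the least $i$ with $t_i\ge t$. Either $i=0$, or $56t_i<64t=k$. In both cases $\bar x_i$ is available. The two monotonicity properties of $\beta$ now give

$$f(x^k)-f_*\le\frac{48L}{t\beta(t)}\le\Big(\frac kt\Big)^3\frac{48L}{k\beta(k)}\le\frac{2^{24}L}{k\beta(k)}.\qquad\square$$

## 3. Proximal families $(d,Y)$: Examples

### 3.1. One reference point

Let $H$ be as in (1.2) and $R=\max_QH(\cdot,x^0)$. Take $Y=\{x^0\}$ and $d=(t/R)H$. This family has modulus $\sigma t/R$ and size at most $t$. Theorem 2.1 gives

$$f(x^k)-f_*\lesssim\frac{LR}{\sigma k^2},$$

which is the worst-case order of (1.2).

If the feasible set is unbounded but a number $R>0$ with $H(x^*,x^0)\le R$ is known, the same conclusion follows by working on the compact set $\{x\in\overline C\cap\mathcal V\mid H(x,x^0)\le R\}$.

### 3.2. Quadratic distances

Let $\xi$ be a standard Gaussian vector in $E$, and let $\omega(Q)=\mathbb E\max_{x\in Q}\langle\xi,x\rangle$ be the Gaussian width. The size bound below is McMullen's inequality for the Wills functional [13]. We include a short proof.

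**Proposition 3.1.** *Suppose that $\|\cdot\|\le|\cdot|$. The family $d(x,y)=\frac\beta2|x-y|^2$, $Y=E$, has modulus $\beta$ and size at most $\sqrt\beta\,\omega(Q)$. Consequently $t^2/\omega(Q)^2$ is admissible, and*

$$f(x^k)-f_*\lesssim L\,\omega(Q)^2/k^3.$$

*Proof.* Properties (F1)–(F3) are clear. By scaling, the size equals $\phi(\sqrt\beta)$, where

$$\phi(s)=\log\int_E\frac{e^{-\min_{x\in sQ}|x-y|^2/2}}{(2\pi)^{\dim E/2}}\,dy=\log\mathbb E\exp\max_{x\in Q}\Big(s\langle\xi,x\rangle-\frac{s^2}2|x|^2\Big).$$

The set $\{(s,x)\mid s\ge0,\ x\in sQ\}$ is convex, so $\phi$ is concave on $[0,\infty)$ by Prékopa's theorem. Also $\phi(0)=0$, and dropping the quadratic term gives $\phi(s)\le s\,\omega(Q)+O(s^2)$ as $s\downarrow0$. Hence $\phi(s)\le s\,\omega(Q)$ for all $s\ge0$. □

### 3.3. The matrix entropy

For $x,y\in\Sigma_n$ with $y\succ0$, let $\mathrm{KL}(x,y)=\operatorname{tr}x(\log x-\log y)$. We use three standard facts; see [20, Chapter 5] and [3, Chapter V].

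- The function $\mathrm{KL}$ is nonnegative and jointly convex.
- The function $\mathrm{KL}(\cdot,y)$ is $1$-strongly convex in $\|\cdot\|_1$. This is the quantum Pinsker inequality.
- If $x\preceq cy$, then $\mathrm{KL}(x,y)\le\log c$. This follows from operator monotonicity of the logarithm.

**Proposition 3.2.** *Let $Q,Q'\subset\Sigma_n$ be compact and convex, with $\dim Q'\le N$. Suppose that each $x\in Q$ satisfies $x\preceq2x'$ for some $x'\in Q'$. Then, in the trace norm, the following profile is admissible for $Q$:*

$$\beta(t)=\frac{t}{5\log(e+N/t)}.$$

*Proof.* Let $Y=\operatorname{ri}Q'$. All matrices in $Y$ have the same range, and it contains the range of every matrix in $Q'$ or $Q$. After restricting to that range, we may assume that they are positive definite. Then $d=\beta\,\mathrm{KL}$ defines a family of modulus $\beta$, with $W(Q)\le\operatorname{vol}Y$.

If $Y$ is a point, then $\Lambda\le\beta\log2$. Otherwise put $\tau=\beta/(N+\beta)<1$ and fix $x\in Q$, with $x'$ as in the statement. The set $\tau x'+(1-\tau)Y$ lies in $Y$ and has volume at least

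$$(1-\tau)^N\operatorname{vol}Y\ge e^{-\beta}\operatorname{vol}Y.$$

Each of its points $y$ satisfies $x\preceq(2/\tau)y$. Hence $W(\{x\})\ge e^{-\beta}(\tau/2)^\beta\operatorname{vol}Y$. In both cases,

$$\Lambda\le\beta\log\big(2e(1+N/\beta)\big).$$

Write $l=\log(e+N/t)\ge1$ and take $\beta=t/(5l)$. Then $1+N/\beta\le5le^l$, so

$$\Lambda\le\frac t{5l}(\log10+1+\log l+l)\le\frac t{5l}(\log10+2l)\le t.$$

Finally, both $t/\log(e+N/t)$ and $t\log(e+N/t)$ increase with $t$, which gives the required monotonicity. □

Taking $Q'=Q$ in Theorem 2.1 proves (1.3). The order of the matrices does not appear in that bound.

### 3.4. Truncated power kernels

For Schatten norms we add a spectral kernel to the quadratic distance. The kernel supplies curvature at small eigenvalues. Scalar kernels of Huber type were used for quadratic objectives in [17, 9].

**Proposition 3.3.** *Let $Q\subset\Sigma_n$ be compact and convex, and let $1<q\le2$. In the norm $\|\cdot\|_q$, the following profile is admissible:*

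$$\beta(t)=\frac{q-1}8\,t\,\max\{1,t/n\}^{2-2/q}.$$

*Proof.* The monotonicity conditions hold because $0<2-2/q\le1$. Put $s=\max\{1,t/n\}$ and $a=(q-1)t/4$. Define a convex function $\psi$ on $[0,\infty)$ by

$$\psi(0)=\psi'(0)=0,\qquad\psi''(\lambda)=s\max\{(s\lambda)^{q-2}-1,\,0\}\quad(\lambda>0).$$

Then $0\le\psi'\le(2-q)/(q-1)$, so $0\le a\operatorname{tr}\psi(x)\le t/4$ on $\Sigma_n$. Take

$$d(x,y)=a\Big(\operatorname{tr}\psi(x)+\frac s2|x-y|^2\Big),$$

with $Y=\{0\}$ if $t\le n$ and $Y=S^n$ if $t>n$. Properties (F1) and (F3) hold.

*Size.* If $t\le n$, then $0\le d\le t/4+t/8$, so $\Lambda\le t$.

For $t>n$, note that $|uu^T-vv^T|^2\le2|u-v|^2$ for unit vectors $u,v\in\mathbb R^n$. The Sudakov–Fernique comparison inequality therefore gives $\omega(Q)\le\omega(\Sigma_n)\le\sqrt{2n}$. The term $a\operatorname{tr}\psi$ adds at most $t/4$ to the size of the quadratic family. By Proposition 3.1,

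$$\Lambda\le t/4+\sqrt{2nas}\le t/4+t/\sqrt2\le t.$$

*Modulus.* Let $\varphi(\lambda)=\psi(\lambda)+s\lambda^2/2$. Fix a positive definite $x\in\Sigma_n$ with eigenvalues $\lambda_i$, work in its eigenbasis, and set

$$w_i=1/\varphi''(\lambda_i)=s^{-1}\min\{s\lambda_i,1\}^{2-q}.$$

By the Daleckii–Krein formula [3, Section V.3], the second derivative of $\operatorname{tr}\varphi$ at $x$ in the direction $v$ is

$$\mathcal H(v)=\sum_{i,j}\frac{\varphi'(\lambda_i)-\varphi'(\lambda_j)}{\lambda_i-\lambda_j}\,v_{ij}^2\ge\sum_{i,j}\frac{v_{ij}^2}{w_i+w_j}.$$

The quotient means $\varphi''(\lambda_i)$ when $\lambda_i=\lambda_j$. The inequality holds because $\varphi''$ is nonincreasing.

Let $1/r=2/q-1$. Since $\sum_i\min\{s\lambda_i,1\}^q\le s$, we have $\|w\|_r\le s^{-1+1/r}=s^{2/q-2}$, also when $r=\infty$. For $g\in S^n$ with $\|g\|_{q'}\le1$, the Cauchy–Schwarz and Hölder inequalities give

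$$\langle g,v\rangle^2\le\mathcal H(v)\sum_{i,j}(w_i+w_j)g_{ij}^2=2\mathcal H(v)\operatorname{tr}(\operatorname{diag}(w)g^2)\le2s^{2/q-2}\mathcal H(v).$$

Thus $a\mathcal H(v)\ge\beta(t)\|v\|_q^2$. This proves (F2) on $\operatorname{ri}\Sigma_n$, and on $\Sigma_n$ by continuity. □

For $q>2$, the profile for $q=2$ remains admissible, since $\|\cdot\|_q\le\|\cdot\|_2$. With Theorem 2.1, this proves (1.4).

## 4. Lower complexity bounds

### 4.1. A general lower bound

We follow the resisting oracle approach of [15, 6].

**Definition 4.1.** *A resisting rule of length $T$ and margin $\rho>0$ receives points $v^1,\dots,v^T\in E$ in turn. It answers $v^t$ with a vector $g_t$ that depends only on $v^1,\dots,v^t$. For every input sequence, the answers satisfy*

(R1) *$\|g_t\|_*\le1$;*

(R2) *$\langle g_t,v^t\rangle\ge0$, and $\langle g_j,v^t\rangle\le\langle g_t,v^t\rangle$ for all $j>t$;*

(R3) *some $u\in Q$ has $\langle g_t,u\rangle\le-\rho$ for all $t$.*

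The smoothing in [6] loses a factor $\log T$ in the geometry needed here. We avoid this loss by nesting a smooth maximum of two arguments. Smooth maxima of two arguments also occur in the lower bounds of [2].

**Theorem 4.1.** *If there is a resisting rule of length $k+1\ge2$ and margin $\rho$, then*

$$\mathcal R_k(Q)\ge\frac{L\rho^2}{32k}.$$

*Proof.* Let $\theta(s)=0$ for $s\le0$ and $\theta(s)=s-2+(s+2)e^{-s}$ for $s\ge0$. For $s\ge0$ we have $\theta'(s)=1-(1+s)e^{-s}$ and $\theta''(s)=se^{-s}$. So $\theta$ is $C^2$, and

$$0\le\theta'\le1,\qquad0\le\theta''\le1-\theta',\qquad s-2\le\theta(s)\le\max\{s,0\}.$$

Put $T=k+1$ and $\delta=\rho/(4k)$. Given answers $g_1,\dots,g_T$, let $a_t(x)=\langle g_t,x\rangle/\delta$ and define

$$F_T=a_T,\qquad F_t=a_t+\theta(F_{t+1}-a_t)\quad(t<T),\qquad f=\frac{L\delta^2}4F_1.$$

Differentiation gives

$$\nabla F_t=(1-\theta')g_t/\delta+\theta'\nabla F_{t+1},$$

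$$\nabla^2F_t[h,h]=\theta'\,\nabla^2F_{t+1}[h,h]+\theta''\,\langle\nabla F_{t+1}-g_t/\delta,h\rangle^2.$$

Backward induction, using $\theta'+\theta''\le1$, shows that $\|\nabla F_t\|_*\le1/\delta$ and $0\le\nabla^2F_t[h,h]\le4\|h\|^2/\delta^2$. Hence $f$ is convex and satisfies (1.1) on $E$. We also have

$$F_{t+1}-2\le F_t\le\max_{j\ge t}a_j\qquad(t<T).\tag{4.1}$$

By (R2) and (4.1), $F_{t+1}(v^t)\le a_t(v^t)$. It follows that $F_t(v^t)=a_t(v^t)$ and $\nabla F_t(v^t)=g_t/\delta$. So $f(v^t)$ and $\nabla f(v^t)$ can be computed from $v^t$ and $g_1,\dots,g_t$ alone.

We may therefore run any deterministic method against the rule. Its queries are $v^1,\dots,v^k$ and its output is $v^T$. All oracle replies agree with the final function $f$.

By (R2) and (4.1), $F_1(v^T)\ge-2k$. By (R3) and (4.1), $F_1(u)\le-\rho/\delta=-4k$. The error is thus at least $2k\cdot L\delta^2/4=L\rho^2/(32k)$. □

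The classical source of resisting rules is an orthonormal system.

**Lemma 4.1.** *Let $P$ map $E$ linearly into a Euclidean space, and let $P(Q)$ contain the ball of radius $r$ about the origin. Suppose that $h_1,\dots,h_T$ are orthonormal and $\|P^*h_i\|_*\le\kappa$. Then there is a resisting rule of length $T$ and margin $r/(\kappa\sqrt T)$.*

*Proof.* At step $t$, choose an unused $h_i$ that maximizes $|\langle h_i,Pv^t\rangle|$. Choose $\tilde h_t=\pm h_i$ with $\langle\tilde h_t,Pv^t\rangle\ge0$, and answer $g_t=P^*\tilde h_t/\kappa$. Then (R1) and (R2) hold. For (R3), take $u\in Q$ with $Pu=-rT^{-1/2}\sum_t\tilde h_t$. □

### 4.2. Application examples

Consider a product cone

$$K=S_+^{n_1}\times\dots\times S_+^{n_a}\times\mathcal L_{p_1}\times\dots\times\mathcal L_{p_b},\qquad\mathcal L_p=\{(s,u)\in\mathbb R\times\mathbb R^p\mid|u|\le s\},\tag{4.2}$$

where all $n_i,p_j\ge1$. Either kind of factor may be absent, and blocks of order one represent nonnegative variables. For $x$ with components $x_i$ and $(s_j,u_j)$, define

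$$\operatorname{tr}x=\sum_i\operatorname{tr}x_i+\sum_js_j,\qquad\|x\|_1=\sum_i\|x_i\|_1+\sum_j\max\{|s_j|,|u_j|\}.$$

We call $\|\cdot\|_1$ the trace norm, and put

$$B_K=\{x\in K\mid\operatorname{tr}x=1\},\qquad\nu=\sum_in_i^2+b.$$

Throughout this subsection, $T=k+1\le2k$.

**A. Semidefinite blocks in the trace norm.** We construct the point $u$ of (R3) by a walk inside the cone. The steps are confined to subspaces, as in discrepancy theory [10], and are controlled by a rank count for extreme points, as in [18].

**Proposition 4.1.** *If $\nu\ge2^{20}k$, then in the trace norm*

$$\mathcal R_k(B_K)\ge\frac{L\eta^2}{512k},\qquad\text{where }\ \eta^2=\min\Big\{\frac14,\frac{\log(\nu/k)}{40k}\Big\}.$$

*Proof.* We build a rule of margin $\eta/4$ and apply Theorem 4.1.

Let $E_0$ be the subspace on which all $u_j$ vanish. Regard its elements as block diagonal matrices, each $s_j$ being a block of order one. Including these blocks among the $n_i$, we have $\nu=\sum_in_i^2$. The dual norm of an element of $E_0$ is its operator norm. Put

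$$[x,x']=\sum_i\frac\nu{n_i}\operatorname{tr}(x_ix_i'),\qquad A=(\nu/k)^{1/20}.$$

The assumptions give

$$(1+\eta^2)^T\le A\le2^{-9}\sqrt{\nu/k}.\tag{4.3}$$

We construct positive definite $X_0,\dots,X_T\in E_0$ of trace one with $[X_t,X_t]\le(1+\eta^2)^t$. The matrix $X_0$ with blocks $(n_i/\nu)I$ has these properties.

*Choice of the answer.* At step $t$, write $X=X_{t-1}$. Obtain $M$ from $X$ by rounding every eigenvalue down to an integer power of two. Then $\operatorname{tr}M\ge1/2$, $M\preceq X$, and $[M,M]\le[X,X]\le A$.

Consider the matrices $G\in E_0$ that commute with $M$, have operator norm at most one, and satisfy

$$\begin{gathered}\langle G,v^j\rangle=0\quad(j\le t),\qquad\langle g_j,MG\rangle=0\quad(j<t),\\ \langle G,X\rangle=0,\qquad\operatorname{tr}(MG)=0,\qquad[X,MG]=0.\end{gathered}\tag{4.4}$$

These are $2t+2\le6k$ homogeneous linear equations. The matrices in question form a compact convex set containing $0$. Let $G$ be an extreme point, and set

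$$g_t=G,\qquad X_t=X-\eta MG.$$

Since $G$ commutes with $M$, we have $X_t\succeq(1-\eta)M\succ0$ and $[MG,MG]\le[M,M]$. By (4.4), $\operatorname{tr}X_t=1$ and $[X_t,X_t]\le(1+\eta^2)[X,X]$. The induction therefore continues.

*The margin.* Let $E_{il}$ be the eigenspace of the $i$th block of $M$ for the eigenvalue $2^{-l}$. It is invariant under $G$. Let $Z_{il}\subset E_{il}$ be spanned by the eigenvectors of $G$ with eigenvalues in $(-1,1)$, and let $r_{il}=\dim Z_{il}$.

Direct sums of symmetric operators on the spaces $Z_{il}$ form a space of dimension $\sum_{i,l}r_{il}(r_{il}+1)/2$. If this exceeded $6k$, a nonzero such operator $G'$ would satisfy (4.4). Then $G\pm\varepsilon G'$ would be feasible for small $\varepsilon$, contradicting extremality. With $r_i=\max_lr_{il}$, we conclude that

$$\sum_ir_i^2\le12k.$$

All other eigenvalues of $G$ are $\pm1$, so

$$\operatorname{tr}(MG^2)\ge\operatorname{tr}M-\sum_{i,l}2^{-l}r_{il}.$$

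Split the last sum in two. The terms with $2^{-l}>8An_i/\nu$ contribute at most

$$\sum_{i,l}\frac{\nu}{8An_i}\,4^{-l}\dim E_{il}=\frac{[M,M]}{8A}\le\frac18.$$

For the remaining terms, sum the geometric series in $l$ and use the Cauchy–Schwarz inequality and (4.3). They contribute at most

$$\frac{16A}\nu\sum_ir_in_i\le16A\sqrt{12k/\nu}\le\frac18.$$

Thus $\operatorname{tr}(MG^2)\ge1/4$, and $\langle g_t,X_t\rangle=-\eta\operatorname{tr}(MG^2)\le-\eta/4$.

By (4.4), later steps do not change the inner product with $g_t$. Hence (R3) holds with $u=X_T$. Property (R1) holds by construction, and all inner products in (R2) vanish. □

**B. Second order cone blocks.**

**Proposition 4.2.** *If $p=\sum_jp_j\ge4k$, then $\mathcal R_k(B_K)\ge L/(128k^2)$ in the trace norm.*

*Proof.* Put $c_j=\sqrt{p_j/p}$ and $Px=(u_j/c_j)_j\in\mathbb R^p$. Write $h^{(j)}$ for the blocks of $h\in\mathbb R^p$. If $|h|\le1$, the vectors $u_j=c_jh^{(j)}$ satisfy $\sum_j|u_j|\le1$, and so they extend to a point of $B_K$. Thus $P(B_K)$ contains the unit ball. Moreover, $\|P^*h\|_*=\max_j|h^{(j)}|/c_j$.

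In any subspace of codimension less than $T$, take an extreme point $h$ of the set defined by $|h^{(j)}|\le c_j$ for all $j$. The blocks with strict inequality have total dimension less than $T$. Otherwise the subspace would contain a nonzero perturbation supported on them. Hence $|h|^2\ge1-T/p\ge1/2$.

Choosing such vectors successively and normalizing, we obtain $T$ orthonormal vectors with $\kappa=\sqrt2$. Lemma 4.1 gives a margin with $\rho^2=1/(2T)\ge1/(4k)$, and Theorem 4.1 applies. □

**C. Schatten norms.**

**Proposition 4.3.** *Let $1\le q\le\infty$, $\gamma=\min\{1,2-2/q\}$, and $1\le k\le n^2/32$. In the norm $\|\cdot\|_q$,*

$$\mathcal R_k(\Sigma_n)\ge2^{-11}Lk^{-2}\min\{1,n/k\}^\gamma.$$

*Proof.* Let $s$ be the smallest of $1,2,4,\dots$ with $s\ge2T/n$. Then $s\le\max\{1,8k/n\}\le n/4$. Let $Px$ be the upper right $s\times(n-s)$ block of $x$.

Take a matrix $h$ of this shape with $|h|\le r:=1/(2\sqrt s)$, and write its singular value decomposition as $\sum_i\sigma_ia_ib_i^T$. Then $\sum_i\sigma_i\le1/2$, and $h$ is the image under $P$ of

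$$\sum_i\sigma_i\begin{pmatrix}a_i\\b_i\end{pmatrix}\begin{pmatrix}a_i\\b_i\end{pmatrix}^{T}+\Big(1-2\sum_i\sigma_i\Big)\frac In\ \in\ \Sigma_n.$$

For any $h$, the nonzero eigenvalues of $P^*h$ are $\pm\sigma_i(h)/2$. Hence $\|P^*h\|_{q'}\le\|h\|_{q'}$.

If $q\ge2$, the $s(n-s)\ge T$ matrix units are orthonormal and allow $\kappa=1$.

If $q<2$, let

$$\mathsf X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\mathsf Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.\tag{4.5}$$

The $s^2$ tensor products of $\log_2s$ factors from $\{I,\mathsf X,\mathsf Z,\mathsf X\mathsf Z\}$ are orthogonal matrices, and are pairwise orthogonal in the trace inner product. Divide them by $\sqrt s$ and place each one in any of $\lfloor n/s\rfloor-1\ge n/(2s)$ disjoint square blocks. This gives at least $sn/2\ge T$ orthonormal matrices, with $\kappa=s^{1/q'-1/2}$.

In both cases Lemma 4.1 yields

$$\rho^2=\frac{s^{-\gamma}}{4T}\ge\frac{\min\{1,n/k\}^\gamma}{64k},$$

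and Theorem 4.1 finishes the proof. □

## 5. Conic optimization: Sharp efficiency estimates

**Theorem 5.1.** *Let $K$ be a cone of the form* (4.2), *and measure smoothness in the trace norm.*

(i) *Let $Q=B_K\cap\mathcal V$ contain more than one point, where $\mathcal V$ is any affine subspace, and let $N=\min\{\nu,\dim Q\}$. With a suitable profile, AIGA satisfies*

$$f(x^k)-f_*\lesssim\frac L{k^2}\log\Big(e+\frac Nk\Big)\qquad\forall k\ge1.$$

(ii) *For $1\le k\le2^{-21}\dim K$,*

$$\mathcal R_k(B_K)\asymp L\min\Big\{\frac1k,\ \frac1{k^2}\log\Big(e+\frac\nu k\Big)\Big\}.$$

*Proof.* (i) We use the standard Clifford representation of $\mathcal L_p$. With the matrices (4.5), put

$$\Gamma_i=\mathsf Z^{\otimes(i-1)}\otimes\mathsf X\otimes I^{\otimes(p-i)},\qquad1\le i\le p.$$

These matrices are symmetric and traceless, anticommute, and square to the identity. So the matrix $2^{-p}(sI+\sum_iu_i\Gamma_i)$ has the eigenvalues $2^{-p}(s\pm|u|)$, with equal multiplicities. Its trace is $s$ and its trace norm is $\max\{|s|,|u|\}$. If $(s,u)\in\mathcal L_p$, it lies between $0$ and $2\cdot2^{-p}sI$.

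Applying this map to each second order block gives a linear isometry $J$ of $E$ into some $S^m$, with $J(B_K)\subset\Sigma_m$. Apply Proposition 3.2 to $J(Q)$ with one of two choices of $Q'$:

- $Q'=J(Q)$, which has dimension $\dim Q$;
- $Q'=J(\{x\in B_K\mid u_j=0\ \forall j\})$, which has dimension at most $\nu$.

For the second choice, the domination hypothesis holds with $x'$ obtained from $x$ by setting every $u_j$ to zero. Pulling the families back by $J$ and applying Theorem 2.1 proves (i).

(ii) The conditional gradient method has error at most $2LD^2/(k+2)$ after $k$ calls [7], and here $D\le2$. Together with (i), this gives the upper bound.

If $\nu\ge2^{20}k$, the lower bound follows from Proposition 4.1. Otherwise $\log(e+\nu/k)\le15$, and

$$\sum_jp_j\ge\dim K-\nu\ge2^{20}k.$$

The lower bound then follows from Proposition 4.2. □

In the logarithm, a semidefinite block of order $n$ thus counts as $n^2$, while a second order cone counts as one, whatever its dimension.

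**Theorem 5.2.** *Let $1<q\le\infty$ and $\gamma=\min\{1,2-2/q\}$, and measure smoothness in the Schatten $q$-norm. For $1\le k\le n^2/32$,*

$$\frac L{k^2}\min\Big\{1,\frac nk\Big\}^{\gamma}\ \lesssim\ \mathcal R_k(\Sigma_n)\ \lesssim\ \frac1{\min\{q,2\}-1}\cdot\frac L{k^2}\min\Big\{1,\frac nk\Big\}^{\gamma}.$$

*AIGA attains the upper bound for all $k\ge1$ and on every compact convex $Q\subset\Sigma_n$ with more than one point.*

*Proof.* The lower bound is Proposition 4.3. The upper bound follows from Theorem 2.1 and Proposition 3.3, applied with $\min\{q,2\}$ in place of $q$. □

*Remark 5.1.* No choice of kernel in (1.2) yields these estimates. Let $R=\max_{\Sigma_n}H(\cdot,x^0)$. The diameter of $\Sigma_n$, $n\ge2$, is at least one in every Schatten norm, so strong convexity gives $R\ge\sigma/8$.

In the trace norm, a normalized projection of rank $2^j$, $j\ge1$, is the midpoint of two normalized projections of rank $2^{j-1}$ at distance two. At one of them, $H(\cdot,x^0)$ exceeds its value at the midpoint by at least $\sigma/2$. Iterating gives $R\ge\frac\sigma2\lfloor\log_2n\rfloor$.

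*Remark 5.2.* The normalization $\operatorname{tr}x=1$ does not limit Theorem 5.1(i). Suppose that $\operatorname{tr}x\le\tau$ on $K\cap\mathcal V$. The map $x\mapsto\tau^{-1}(x,\tau-\operatorname{tr}x)$ carries this set onto an affine section of the base of $K\times\mathbb R_+$. The estimate then holds with $L\tau^2$ and $\nu+1$ in place of $L$ and $\nu$.

The lower bounds above concern deterministic methods on the full base. We have not determined whether they hold for randomized methods, or whether the upper bounds can be reached with iterations as cheap as those of IGA.
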